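# A Monotonicity Proof of Sample Average Convergence for Parallel Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Bayesian optimization often selects a batch of experiments by maximizing a Monte-Carlo (MC) estimate of the $q$-Expected Hypervolume Improvement ($q$EHVI). The convergence theorem of Daulton, Balandat and Bakshy states that the selected batches almost surely approach the optimal ones as the number of samples grows. Its proof passes Lipschitz estimates through an inclusion-exclusion formula and then invokes a general theorem of stochastic programming. We give a short proof that uses neither. Once the base samples are split into positive and negative parts, the estimator is a nondecreasing function of a single matrix, and it can be squeezed between its values at rational matrices. The only limit theorems required are dominated convergence and the scalar strong law of large numbers. The proof needs only a continuous prior mean and covariance, and it covers singular posteriors and arbitrary matrix roots.

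## 1 Introduction

A decision maker who can afford few experiments relies on an acquisition function to choose them. For batches with several objectives, this function is usually an expectation, and software maximizes a sample average in its place. The chosen batch then depends on the samples, so accuracy at each fixed batch does not by itself justify the substitution. One must also rule out an optimizer that keeps finding batches whose value is overestimated.

### 1.1 Background

**Gaussian Process Surrogates:** Consider $M$ objectives on a nonempty compact set $\mathcal X\subset\mathbb R^d$, modeled by a multi-output Gaussian process (GP) conditioned on finitely many observations. Let $q$ be the batch size and put $n=qM$. At a batch $x\in\mathcal X^q$, the stacked objective values have a posterior law $\mathcal N(\mu(x),\Sigma(x))$ on $\mathbb R^n$. The objectives may be correlated, and $\Sigma(x)$ may be singular.

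**Sample Average Approximation:** For each $x$, choose an $n\times n$ root $L(x)$ with $L(x)L(x)^\top=\Sigma(x)$. If $\epsilon\sim\mathcal N(0,I_n)$, then $\mu(x)+L(x)\epsilon$ is a posterior sample. The sample average approximation (SAA) draws *base samples* $\epsilon_1,\epsilon_2,\dots$ once, reuses them for every $x$, and maximizes the resulting average [1].

### 1.2 Limitations of current approaches

Daulton et al. [5, Theorem 2] establish SAA convergence for $q$EHVI by expanding the hypervolume improvement over boxes and subsets of the batch. They bound each factor and its increments, then telescope the products to obtain an integrable Lipschitz constant in $x$. The convergence itself is imported from [1, Theorem 3].

This route also requires the Cholesky factor $L(x)$ to be Lipschitz, which smoothness of the prior does not guarantee. With a squared exponential kernel and one noiseless observation, the sampled improvement can be discontinuous in $x$ (Appendix B). A proof under the stated hypotheses has to allow for this.

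### 1.3 Contributions

We prove the full theorem of [5] from the definitions. The proof uses no box decomposition, Lipschitz estimate, finite cover, or uniform law of large numbers. It also weakens continuous differentiability of the prior to continuity, asks for no regularity of $L$, and allows approximate maximizers.

## 2 Related Work

The closest work is [5], which builds on the SAA analysis of Balandat et al. [1] and, through it, on Homem-de-Mello [8]. Analogous theorems with the same smoothness hypotheses appear for noisy hypervolume improvement [6] and for single-point improvement [10]. Buathong et al. [3] obtain SAA consistency under continuity assumptions for a different acquisition function, whose samples involve scalar standard deviations rather than matrix roots.

The shortest route we know from existing tools is a uniform law of large numbers for continuous, dominated integrands [9, 12]. By Appendix B, such a law does not apply with $x$ as the parameter, although it does apply with $(\mu,L)$ as the parameter. One then still needs the continuity and compactness arguments of Steps 1 and 3 in Appendix A, together with the uniform law. The proof of that law forms local oscillations of the integrand, checks their measurability, shows that their means vanish, and combines strong laws over a finite cover. In our proof, a single two-sided inequality does this work.

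The ingredients we use are classical. Squeezing monotone functions between points of a dense set is the argument of Pólya [11] and of the Glivenko–Cantelli theorem, and it underlies the bracketing method [2, 7]. Studying estimated maximizers by compactness goes back at least to Wald [13]. Monotonicity of hypervolume is well known [14], and splitting a variable into two nonnegative parts is a standard device of linear programming. Our contribution is the observation that this splitting makes Pólya's argument apply directly to the $q$EHVI estimator. We have not seen it used for this purpose.

## 3 Monotone $q$-Expected Hypervolume Improvement

We first recall the acquisition function and then change its parameter from a batch to a matrix. Inequalities between vectors or matrices, strict or not, are meant in every entry.

### 3.1 A review of hypervolume improvement

Fix a reference point $r\in\mathbb R^M$ and a finite Pareto set $\mathcal P\subset\mathbb R^M$. Write $[r,v]=\{z:r\le z\le v\}$, which may be empty, and let $\lambda_M$ denote Lebesgue measure.

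**Definition 1.** The *hypervolume improvement* of $y=(y_1,\dots,y_q)\in\mathbb R^n$, where $y_i\in\mathbb R^M$, is
$$
H(y)=\lambda_M\Big(\bigcup_{i=1}^q[r,y_i]\ \setminus\ \bigcup_{p\in\mathcal P}[r,p]\Big).\tag{1}
$$

**Definition 2.** The $q$EHVI acquisition function and its MC estimator are
$$
\alpha(x)=\mathbb E\,H\big(\mu(x)+L(x)\epsilon\big),\qquad
\hat\alpha_N(x)=\frac1N\sum_{t=1}^N H\big(\mu(x)+L(x)\epsilon_t\big).
$$

These are the quantities studied in [5]. The inclusion-exclusion formula given there is a method for evaluating (1).

### 3.2 Obtaining monotonicity by splitting the base samples

Let $\epsilon^\pm=\max(\pm\epsilon,0)$ entrywise, and set
$$
\xi=\begin{pmatrix}1\\ \epsilon^+\\ \epsilon^-\end{pmatrix}\ge0,\qquad
\Theta(x)=\big[\,\mu(x),\ L(x),\ -L(x)\,\big]\in\mathbb R^{n\times(2n+1)}.
$$
Then $\mu(x)+L(x)\epsilon=\Theta(x)\xi$. Form $\xi_t$ from $\epsilon_t$ in the same way. For an arbitrary matrix $A\in\mathbb R^{n\times(2n+1)}$, define
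$$
G(A)=\mathbb E\,H(A\xi),\qquad G_N(A)=\frac1N\sum_{t=1}^N H(A\xi_t),
$$
so that
$$
\alpha(x)=G(\Theta(x)),\qquad \hat\alpha_N(x)=G_N(\Theta(x)).\tag{2}
$$
Since every $\xi_t$ is nonnegative, increasing an entry of $A$ cannot decrease any sampled objective value. Thus $G_N$ is nondecreasing, like an empirical distribution function.

## 4 Optimizing $q$-Expected Hypervolume Improvement

Informally, the theorem says that maximizers of $\hat\alpha_N$ approach the set of maximizers of $\alpha$, and that their true and estimated values both tend to $\max\alpha$. Appendix A contains the formal statement and the entire proof.

The strong law gives $G_N\to G$ at all rational matrices simultaneously. Monotonicity upgrades this to $G_N(A_N)\to G(A)$ whenever $A_N\to A$, even if the $A_N$ are chosen after seeing the samples. We apply this to the matrices of the selected batches. Their roots are bounded, and any limit of these roots is a root of the limiting covariance. A Gaussian law does not depend on which root is used, so continuity of $L$ is never needed.

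## 5 Discussion

The proof uses three properties of $H$: it is nondecreasing, continuous, and of polynomial growth. It therefore applies to any utility with these properties, such as parallel expected improvement. It also covers approximate box decompositions [4], since intersecting the set in (1) with a fixed union of boxes leaves the argument unchanged.

Like the theorem of [5], our result concerns global maximization and gives no convergence rate. We do not address the separate proposition in [5] on unbiased gradients.

---

# Appendix

## A Convergence Results

We keep the notation of Section 3, and write $\alpha^*=\sup_{x\in\mathcal X^q}\alpha(x)$ and $\mathcal X^*=\{x\in\mathcal X^q:\alpha(x)=\alpha^*\}$. Recall the GP conditioning formulas
$$
\mu(x)=\mu_0(x)+k(x)K^\dagger w,\qquad \Sigma(x)=\Sigma_0(x)-k(x)K^\dagger k(x)^\top.
$$
Here $\mu_0(x)$ and $\Sigma_0(x)$ are the prior moments at the batch, and $k(x)$ is the prior cross-covariance with the observations. The centered observations $w$ and the pseudoinverse $K^\dagger$ of their covariance do not depend on $x$. Hence $\mu$ and $\Sigma$ are continuous whenever the prior mean and covariance functions are.

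**Theorem 1.** *Let $\mathcal X$ be compact, and let the multi-output GP prior have continuous mean and covariance functions. Let $L(x)$ be any root of $\Sigma(x)$, and let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. $\mathcal N(0,I_n)$. With probability one, every sequence $x_N\in\mathcal X^q$ such that*
$$
\sup_{x\in\mathcal X^q}\hat\alpha_N(x)-\hat\alpha_N(x_N)\to0\tag{3}
$$
*satisfies*

- *(i) $\alpha(x_N)\to\alpha^*$,*
- *(ii) $\operatorname{dist}(x_N,\mathcal X^*)\to0$,*
- *(iii) $\hat\alpha_N(x_N)\to\alpha^*$.*

Exact maximizers satisfy (3), so (i) and (ii) contain Theorem 2 of [5]. Conclusion (iii) is the variant stated in Section 4.2 of that paper. The proof also shows that $\alpha^*$ is attained.

*Proof.* **Step 1: $H$ is nondecreasing, and $G$ is finite and continuous.** Increasing $y$ enlarges the set in (1), so $H$ is nondecreasing. That set lies in the cube $[-\rho,\rho]^M$ with $\rho=\|r\|+\|y\|$, so
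$$
0\le H(y)\le 2^M(\|r\|+\|y\|)^M .
$$
As $y'\to y$, the indicator of the set for $y'$ converges to that for $y$ at every point $z$ outside the finitely many hyperplanes $z^{(m)}=y_i^{(m)}$. The sets stay in a fixed cube, so $H$ is continuous by dominated convergence.

For $A$ in a bounded set, $H(A\xi)$ is at most a constant times $(1+\|\epsilon\|)^M$, which is integrable. Hence $G$ is finite and, by dominated convergence again, continuous.

**Step 2: The squeeze.** There are countably many matrices with rational entries. By the strong law of large numbers, with probability one $G_N(B)\to G(B)$ for all such $B$. Fix an outcome for which this holds. The rest of the proof is deterministic.

We claim that, as $N\to\infty$ along any subsequence,
$$
A_N\to A\quad\Longrightarrow\quad G_N(A_N)\to G(A).\tag{4}
$$
Take rational matrices $B<A<C$. For large $N$ we have $B\le A_N\le C$. Since $\xi_t\ge0$ and $H$ is nondecreasing, this gives $G_N(B)\le G_N(A_N)\le G_N(C)$. Therefore
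$$
G(B)\le\liminf G_N(A_N)\le\limsup G_N(A_N)\le G(C).
$$
Letting $B,C\to A$ proves (4), because $G$ is continuous.

**Step 3: The maximizers.** The roots are bounded, since $\|L(x)\|_F^2=\operatorname{tr}\Sigma(x)$ is continuous on the compact set $\mathcal X^q$. Every subsequence thus has a further subsequence along which $x_N\to\bar x\in\mathcal X^q$ and $L(x_N)\to\bar L$ for some matrix $\bar L$. Along it,
$$
\Theta(x_N)\to A:=[\,\mu(\bar x),\ \bar L,\ -\bar L\,],\qquad \bar L\bar L^\top=\lim\Sigma(x_N)=\Sigma(\bar x).
$$
So $A\xi=\mu(\bar x)+\bar L\epsilon$ has law $\mathcal N(\mu(\bar x),\Sigma(\bar x))$, and $G(A)=\alpha(\bar x)$. By (2), the continuity of $G$, and (4),
$$
\alpha(x_N)\to\alpha(\bar x)\qquad\text{and}\qquad\hat\alpha_N(x_N)\to\alpha(\bar x).
$$
For any $x\in\mathcal X^q$, apply (4) to the constant sequence $\Theta(x)$ and then use (3):
$$
\alpha(x)=\lim\hat\alpha_N(x)\le\lim\hat\alpha_N(x_N)=\alpha(\bar x).
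$$
Hence $\bar x\in\mathcal X^*$, and (i)–(iii) hold along the further subsequence. Since the first subsequence was arbitrary, they hold along the whole sequence. ∎

## B Discontinuity of the Sampled Improvement

The following example supports the claim in Section 1.2. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $\mathcal X=[-1,1]$ and $q=2$. Give the $M$ objectives independent centered GP priors with kernel $e^{-(u-v)^2/2}$, and condition on a noiseless observation that all objectives vanish at $0$. Take $\mathcal P=\{0\}$ and $r=(-1,\dots,-1)$, and let $L$ be the Cholesky factor. With positive probability, $s\mapsto H(\mu(s,1)+L(s,1)\epsilon)$ has different one-sided limits at $s=0$.*

*Proof.* Each objective has posterior mean zero and posterior covariance $e^{-(u^2+v^2)/2}(e^{uv}-1)$. For small $s\neq0$,
$$
L(s,1)=\begin{pmatrix}aI_M&0\\ bI_M&cI_M\end{pmatrix},
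$$
where
$$
a=\sqrt{1-e^{-s^2}},\qquad b=\frac{e^{-(s^2+1)/2}(e^s-1)}{a},\qquad c=\sqrt{1-e^{-1}-b^2}.
$$
As $s\to0^\pm$, we have $a\to0$, $b\to\pm e^{-1/2}$, and $c\to c_0:=\sqrt{1-2/e}>0$. In particular, $\Sigma(s,1)$ is positive definite for small $s\ne0$, so its Cholesky factor is unique.

Write $\epsilon=(\epsilon',\epsilon'')$ with $\epsilon',\epsilon''\in\mathbb R^M$. The sample tends to $(0,v_\pm)$, where $v_\pm=c_0\epsilon''\pm e^{-1/2}\epsilon'$. The event $0<e^{-1/2}\epsilon'<c_0\epsilon''$ has positive probability, and on it $0<v_-<v_+$. By continuity of $H$, the two limits are then
$$
H(0,v_\pm)=\prod_{m=1}^M\big(1+v_\pm^{(m)}\big)-1,
$$
and these differ. ∎
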